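# *I*-PROJECTIONS AS NEAREST POINTS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

Csiszár's projection theorem states that on a variation-closed convex set of probability distributions the *I*-divergence from a given $R$, unless identically infinite, attains its minimum, and that the minimizer is characterized by a Pythagorean inequality. Both assertions are obtained here from one application of the nearest point theorem in $L_2(R)$, the nearest point being the square root of the minimizing density. The proof needs neither Pinsker's inequality, nor the parallelogram identity for *I*-divergence, nor differentiation under the integral sign. Csiszár's theorems on linear constraints, including the convergence of cyclic projections on a finite sample space, are then deduced by short standard arguments.

*Key words and phrases.* *I*-divergence, *I*-projection, Pythagorean inequality, nearest point theorem, iterative proportional fitting.

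**1. Introduction.** We fix a measurable space $(X,\mathcal X)$ and a probability distribution (PD) $R$ on it. If a PD is absolutely continuous with respect to $R$, the corresponding lower case letter stands for its $R$-density. The norm and inner product of the real space $L_2(R)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

The *I*-divergence $I(P\|Q)$ is $\int\log(dP/dQ)\,dP$ if $P\ll Q$, and $+\infty$ otherwise. It is nonnegative, and zero only if $P=Q$. With the conventions $\log 0=-\infty$, $\log(a/0)=+\infty$ and $0\cdot(\pm\infty)=0$, we have for $P,Q\ll R$

$$I(P\|Q)=\int p\log\frac pq\,dR,\qquad I(P\|R)=\int p\log p\,dR. \tag{1.1}$$

For such PD's, convergence in variation is convergence of the densities in $L_1(R)$.

Let $\mathcal E$ be a convex set of PD's such that

$$m=\inf_{P\in\mathcal E}I(P\|R)<\infty. \tag{1.2}$$

A member $Q$ of $\mathcal E$ with $I(Q\|R)=m$ is an *I-projection* of $R$ on $\mathcal E$. The main theorem of Csiszár [2] (Theorems 2.1 and 2.2 there, on which the rest of that paper is built) says that $Q$ exists when $\mathcal E$ is variation-closed, and that for any convex $\mathcal E$ it is characterized by

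$$I(P\|R)\ge I(P\|Q)+I(Q\|R)\qquad\text{for all }P\in\mathcal E. \tag{1.3}$$

The existence proof in [2] imitates the one for Hilbert space. It establishes a parallelogram identity for *I*-divergence and uses Pinsker's inequality to pass from divergence to variation. A second argument, differentiating the divergence along a segment, then gives (1.3). See also Nutz [7]. The shortest earlier route known to us is that of Topsøe [9], which also covers sets that are not closed; cf. Csiszár and Matúš [3]. It uses the parallelogram identity with unequal weights, Pinsker's inequality, and lower semicontinuity of the divergence. Existence alone also follows from weak compactness, at the price of the Dunford–Pettis and Mazur theorems.

In Section 2 we show that the Hilbert space theorem can be applied directly. We attach to $\mathcal E$ a convex subset of $L_2(R)$ whose closure has $\sqrt q$ as its point nearest to the origin. Convergence to the nearest point gives existence. The supporting hyperplane at that point, tested on an explicit vector, gives (1.3). The only inequalities for the logarithm that enter are $\log x\le x-1$ and the convexity of $s\log(s/t)$. The saving over Topsøe's proof is thus in ingredients: no preliminary result on *I*-divergence is needed, and one mechanism yields both halves of the theorem. A reader who takes Pinsker's inequality for granted will find the two proofs of similar length.

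We have not met this reduction in the literature. The closest device we know is that of Kumar and Sason [6], who treat Rényi divergences of order $\alpha<1$ by enlarging the set of powers $p^\alpha$ to a convex subset of $L_{1/\alpha}$ and using weak compactness. The function $q+\delta p$ in our test vector corresponds to the mixtures used in [2] and [9].

Section 3 derives Theorems 3.1–3.3 of [2] from the projection theorem. The arguments there are known in substance, and no gain over their best existing versions is claimed.

**2. The projection theorem.** We first recall the nearest point theorem, with its textbook proof.

LEMMA 2.1. *Let $C$ be a convex subset of a real Hilbert space, with $\|w\|\ge1$ for all $w\in C$. If $w_n\in C$ and $\|w_n\|\to1$, then $w_n$ converges to a unit vector $v$, and $\langle v,w\rangle\ge1$ for all $w\in C$.*

PROOF. Since $\|w_n+w_k\|\ge2$, we have $\|w_n-w_k\|^2\le2\|w_n\|^2+2\|w_k\|^2-4\to0$, so the limit $v$ exists. For $w\in C$ and $0<\alpha\le1$, convexity gives $\|v+\alpha(w-v)\|^2\ge1=\|v\|^2$. Expand, divide by $\alpha$ and let $\alpha\downarrow0$.

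The link between divergence and norm is the inequality

$$s\log s\le 2s\log\frac st+t^2-s\qquad(s,t\ge0). \tag{2.1}$$

For $s,t>0$ this is $\log x\le x-1$ with $x=t^2/s$, and otherwise it is obvious. Equality holds at $t=\sqrt s$. Moreover, $s\log(s/t)$ is a convex function of the pair $(s,t)$ on the closed quadrant (the log-sum inequality).

THEOREM 2.1. *Let $\mathcal E$ be a convex set of PD's satisfying (1.2), and let $P_n\in\mathcal E$ have finite divergences $I(P_n\|R)\to m$. Then $P_n$ converges in variation to a PD $Q$ with $I(Q\|R)\le m$ and*

$$I(P\|R)\ge I(P\|Q)+m\qquad\text{for all }P\in\mathcal E. \tag{2.2}$$

*In particular, if $\mathcal E$ is variation-closed, $Q$ is an I-projection of $R$ on $\mathcal E$.*

PROOF. Let $C$ be the set of nonnegative $w\in L_2(R)$ such that

$$2\int p\log\frac pw\,dR\le m\qquad\text{for some }P\in\mathcal E,\ P\ll R. \tag{2.3}$$

The integral is defined, as its integrand is at least $p-w$. The set $C$ is convex because $\mathcal E$ and $s\log(s/t)$ are. If $w$ and $P$ satisfy (2.3), integration of (2.1) gives

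$$m\le I(P\|R)\le m+\|w\|^2-1,$$

so $\|w\|\ge1$ on $C$.

Put $c_n=\exp\frac12\big(I(P_n\|R)-m\big)$. Then $w_n=c_n\sqrt{p_n}$ satisfies (2.3) with $P=P_n$, with equality, and $\|w_n\|=c_n\to1$. By Lemma 2.1, $\sqrt{p_n}$ converges in $L_2(R)$ to a nonnegative unit vector. Write it as $\sqrt q$, where $q$ is the density of a PD $Q$. The lemma also gives

$$\langle\sqrt q,w\rangle\ge1\qquad\text{for all }w\in C. \tag{2.4}$$

By the Cauchy–Schwarz inequality, $\int|p_n-q|\,dR\le2\|\sqrt{p_n}-\sqrt q\|\to0$. Since $s\log s\ge-1/e$, Fatou's lemma along an a.e. convergent subsequence gives $I(Q\|R)\le m$.

To prove (2.2) we may assume $I(P\|R)<\infty$. For $0<\delta\le1$ take

$$w=\frac{p}{\sqrt{q+\delta p}}\qquad(w=0\text{ where }p=0).$$

This is in $L_2(R)$, since $w^2\le p/\delta$, and

$$\langle\sqrt q,w\rangle=\int\sqrt{\frac q{q+\delta p}}\;dP<1.$$

By (2.4), $w\notin C$. So the inequality in (2.3) fails for our $P$, which means that $\int\log(q+\delta p)\,dP>m$. Equivalently,

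$$\int p\log\frac p{q+\delta p}\,dR<I(P\|R)-m.$$

The integrand is at least $-q$ and increases to $p\log(p/q)$ as $\delta\downarrow0$. Monotone convergence gives (2.2).

REMARK. The extension to sets that are not closed is Topsøe's [9]. Here it costs nothing, since $C$ is never required to be closed.

The characterization now follows at once. If $Q\ll R$ and $I(P\|R)<\infty$, then (1.1) gives $I(P\|R)-I(P\|Q)=\int\log q\,dP$, with $-\infty$ allowed. Hence, for $I(Q\|R)<\infty$, condition (1.3) is equivalent to

$$\int\log q\,dP\ge I(Q\|R)\qquad\text{for all }P\in\mathcal E\text{ with }I(P\|R)<\infty. \tag{2.5}$$

THEOREM 2.2. *Let $\mathcal E$ be convex, and let $Q\in\mathcal E$ have $I(Q\|R)<\infty$. Then $Q$ is an I-projection of $R$ on $\mathcal E$ iff (1.3), or equivalently (2.5), holds. In that case it is the only one. If, further,*

$$Q=\alpha P+(1-\alpha)P',\qquad P,P'\in\mathcal E,\quad0<\alpha<1, \tag{2.6}$$

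*then $I(P\|R)<\infty$, and equality holds for this $P$ in (1.3) and (2.5).*

PROOF. For necessity, apply Theorem 2.1 to the constant sequence $P_n=Q$. Sufficiency and uniqueness follow from (1.3), since $I(P\|Q)>0$ for $P\ne Q$.

Under (2.6), $p$ and $p'$ are bounded by multiples of $q$, so $I(P\|R)$ and $I(P'\|R)$ are finite. Averaging the inequalities (2.5) for $P$ and $P'$ with weights $\alpha$ and $1-\alpha$ produces the equality $\int\log q\,dQ=I(Q\|R)$. So neither is strict.

An algebraic inner point of $\mathcal E$ is a $Q$ that admits (2.6) for every $P\in\mathcal E$. Thus Theorems 2.1 and 2.2 contain all of the identically numbered theorems of [2].

**3. Consequences for linear constraints.** We begin with the form of the projection. The Hahn–Banach step below is the one used in [2].

THEOREM 3.1. *Let $f_\gamma$, $\gamma\in\Gamma$, be real measurable functions, and let $\mathcal E$ consist of the PD's under which each $f_\gamma$ is integrable with a prescribed integral $a_\gamma$. If $R$ has I-projection $Q$ on $\mathcal E$, then $R$-a.e.*

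$$q=ce^{g}\ \text{ off }N,\qquad q=0\ \text{ on }N, \tag{3.1}$$

*where $c>0$ is a constant, $P(N)=0$ for all $P\in\mathcal E$ with $I(P\|R)<\infty$, and $g$ lies in the closed span of the $f_\gamma$ in $L_1(Q)$.*

*Conversely, if $Q\in\mathcal E$ has this form with $g$ a finite linear combination of the $f_\gamma$, then $Q$ is the I-projection and (1.3) holds with equality for all $P\in\mathcal E$.*

PROOF. Take $N=\{q=0\}$. By (1.3), $P\in\mathcal E$ and $I(P\|R)<\infty$ imply $P\ll Q$, hence $P(N)=0$.

Let $W$ be the sum of the closed span and the constants. It is a closed subspace of $L_1(Q)$, and we must show that it contains $\log q$, which is $Q$-integrable because $I(Q\|R)<\infty$. By the Hahn–Banach theorem and the duality of $L_1(Q)$ and $L_\infty(Q)$, it suffices to show that $\int h\log q\,dQ=0$ whenever $|h|\le1$ and $h$ annihilates $W$. For such $h$, the PD's with $Q$-densities $1\pm h$ belong to $\mathcal E$ and have midpoint $Q$. The equality case of (2.5) is then the required relation.

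For the converse, $\int g\,dP$ is constant on $\mathcal E$, and $I(Q\|R)=\log c+\int g\,dQ<\infty$. If $P\in\mathcal E$ and either $I(P\|R)$ or $I(P\|Q)$ is finite, then $P\ll R$ and $P(N)=0$. So $\log q$ is $P$-integrable with integral $I(Q\|R)$, and integrating $\log p=\log(p/q)+\log q$ gives equality in (1.3). For the remaining $P$ both sides are infinite.

REMARK. We do not treat the corollaries of [2] on prescribed marginals. On general spaces, passing from the closed span to a density of product form needs a separate argument; see Rüschendorf and Thomsen [8].

Call a set of PD's *linear* if, together with any two distinct members, it contains all PD's on the line through them. The next proof follows Csiszár and Shields [4].

THEOREM 3.2. *Let $X$ be finite, and let $\mathcal E_1,\dots,\mathcal E_k$ be linear sets whose intersection $\mathcal E$ contains some $P\ll R$. Put $Q_0=R$, and let $Q_n$ be the I-projection of $Q_{n-1}$ on $\mathcal E_i$, where $i\equiv n\pmod k$. Then all $Q_n$ exist and converge to the I-projection of $R$ on $\mathcal E$.*

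PROOF. A linear set is the intersection of its affine hull with the simplex, so it is closed. Let $P\in\mathcal E$ and $P\ll Q_{n-1}$. Then $I(P\|Q_{n-1})<\infty$, so $Q_n$ exists by Theorem 2.1, and $P\ll Q_n$ by (1.3). For small $\delta>0$, therefore, $Q_n+\delta(Q_n-P)$ is a PD in $\mathcal E_i$, and the equality case of Theorem 2.2 applies. By induction,

$$I(P\|R)=I(P\|Q_n)+\sum_{j=1}^nI(Q_j\|Q_{j-1})\qquad(P\in\mathcal E,\ P\ll R). \tag{3.2}$$

The series thus has a finite sum $\sigma$. Applying $\log x\le x-1$ to $x=\sqrt{Q_{j-1}/Q_j}$ gives

$$I(Q_j\|Q_{j-1})\ge\sum_{y\in X}\Big(\sqrt{Q_j(y)}-\sqrt{Q_{j-1}(y)}\Big)^2,$$

so $Q_j-Q_{j-1}\to0$. Any $k$ consecutive iterates visit all the sets $\mathcal E_i$. Hence every limit point $Q$ of the sequence lies in $\mathcal E$, and clearly $Q\ll R$.

As $I(P\|\cdot)$ is continuous from the simplex to $[0,\infty]$, (3.2) gives $I(P\|R)=I(P\|Q)+\sigma$. The choice $P=Q$ shows that $\sigma=I(Q\|R)$, so $Q$ is the *I*-projection. The sequence therefore has only one limit point in the compact simplex, and it converges.

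The last theorem concerns finitely many constraints that may be unbounded. Its proof is the duality argument familiar from exponential families; see Barndorff-Nielsen [1] and, for a recent account of the discrete case, Dymetman [5].

THEOREM 3.3. *Let $f:X\to\mathbb R^k$ be measurable, and suppose that $T=\{t:\int e^{t\cdot f}dR<\infty\}$ is open. Let $\mathcal E(a)$ be the set of PD's with $\int f\,dP=a$, and put $F(a)=\inf_{P\in\mathcal E(a)}I(P\|R)$. If $a$ is an interior point of $\{F<\infty\}$, then $R$ has an I-projection on $\mathcal E(a)$, with density $ce^{t\cdot f}$ for some $t\in T$.*

PROOF. Put $Z(u)=\int e^{u\cdot(f-a)}dR$. For $P\in\mathcal E(a)$ with $I(P\|R)<\infty$, Jensen's inequality gives

$$Z(u)\ge\int p^{-1}e^{u\cdot(f-a)}dP\ge e^{-I(P\|R)}.$$

Hence $Z(u)\ge e^{-F(a)}$ for all $u$.

The convex function $F$ has a subgradient $t$ at the interior point $a$. For large $n$, let $P_n$ have density $Z_n^{-1}e^{t\cdot(f-a)}$ on $\{|f|\le n\}$ and $0$ elsewhere, $Z_n$ being the normalizing constant. With $b_n=\int f\,dP_n$,

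$$F(a)\le F(b_n)-t\cdot(b_n-a)\le I(P_n\|R)-t\cdot(b_n-a)=-\log Z_n.$$

Letting $n\to\infty$, we get $Z(t)\le e^{-F(a)}$. Thus $t\in T$, and $t$ minimizes $Z$.

Since $T$ is open, $Z$ may be differentiated under the integral sign at $t$, which gives $\int(f-a)e^{t\cdot(f-a)}dR=0$. The PD with density $e^{t\cdot(f-a)}/Z(t)$ therefore belongs to $\mathcal E(a)$. By Theorem 3.1 it is the *I*-projection.
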